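\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Width of Multiscale Neural Networks\\ for Dirichlet Green's Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a neural network is trained to represent the Green's function of an elliptic operator, the Dirac mass is usually replaced by a Gaussian of width $\e$. Hao, Li, Xi, Xu and Yang bounded the residual of a shallow multiscale network for this problem under a Barron space hypothesis. In dimension $d$ their bound requires at least $c\e^{-2d-2}\delta^{-2}$ neurons for a residual $\delta$, and it does not cover the boundary condition. We remove the hypothesis, allow smooth variable coefficients, and determine the optimal powers of $\e$. Up to a factor $(\e\delta)^{-\eta}$ with $\eta>0$ arbitrary, $\e^{-(d-1)}$ neurons suffice for the equation alone. With the Dirichlet condition, $\e^{-(d-1/2)}$ neurons suffice on strongly convex domains and $\e^{-(2d-2)}$ on all smooth domains. We prove matching lower bounds for shallow networks with polynomially bounded parameters. The largest exponent is necessary on every smooth domain with a cavity.
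\end{abstract}

\noindent\textbf{Key words.} Green's function, multiscale neural networks, ridge functions, boundary curvature, lower bounds

\noindent\textbf{AMS subject classifications.} 41A25, 65N80, 68T07

\section{Introduction}

A neural network (NN) trained on one boundary value problem has to be trained again when the source term changes. For linear equations this can be avoided by learning the Green's function, either from solution data \cite{BET} or from the equation itself \cite{Teng,HLXXY}. The price is a target that has twice as many variables and is singular on the diagonal. Boull\'e and Townsend \cite[Section 5.3]{BT} asked how many parameters a network needs for such a target. We study this question for networks with one hidden layer.

Let $\Omega\subset\R^d$ be a bounded domain and let $\cL=\nabla_x\cdot(A(x)\nabla_x)$ be uniformly elliptic. As in \cite{Teng,HLXXY}, the target is the regularized Green's function $G_\e$, defined for $y\in\Omega$ by
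\begin{equation}\label{eq:green}
\begin{cases}
\cL G_\e(x,y)=\cN_\e(x,y):=(\e\sqrt\pi)^{-d}e^{-|x-y|^2/\e^2},&x\in\Omega,\\
G_\e(x,y)=0,&x\in\partial\Omega.
\end{cases}
\end{equation}
We measure how well a function $\phi$ of $z=(x,y)$ satisfies these two conditions by
\[
\cR(\phi)=\sup_{\Omega\times\Omega}|\cL\phi-\cN_\e|,\qquad
\cB(\phi)=\sup_{\partial\Omega\times\Omega}|\phi|.
\]

Hao, Li, Xi, Xu and Yang \cite{HLXXY} proposed a multiscale NN (MSNN) for \eqref{eq:green}. It is the sum of an ordinary shallow network and a \emph{large-scale} network
\begin{equation}\label{eq:large}
\phi(z)=\frac{\e^{\alpha}}n\sum_{i=1}^na_i\,\sigma\Big(\frac{w_i\cdot z+b_i}{\e}\Big).
\end{equation}
Their main result \cite[Theorem 1]{HLXXY} assumes that $\cN_\e$ has a finite multiscale Barron norm $\|\cN_\e\|_{\e,\alpha}$, and that $\sigma$ and $A$ satisfy a joint Lipschitz condition. It gives a network \eqref{eq:large} with
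\begin{equation}\label{eq:old}
\cR(\phi)\le\frac{C\e^{\alpha-3}\|\cN_\e\|_{\e,\alpha}}{\sqrt n},\qquad
\frac1n\sum_{i=1}^n\big(|a_i|\|w_i\|_1(\|w_i\|_1+|b_i|)^2\big)^2\le3\|\cN_\e\|_{\e,\alpha}^2 .
\end{equation}
The Lipschitz condition forces $\cL$ to have constant coefficients, and \eqref{eq:old} cannot guarantee $\cR(\phi)\le\delta$ unless $n\ge c\e^{-2d-2}\delta^{-2}$; see Remark~\ref{rmk:old}. Under further assumptions on the residual, the second network reduces the count to at best $\e^{-2d-2}+\delta^{-2}$. The final error estimate of \cite{HLXXY} also takes $\cB(\phi)=0$ as a hypothesis.

General approximation theory provides another benchmark. Shallow networks approximate Sobolev functions of order $s$ in $2d$ variables at the rate $n^{-s/(2d)}$ \cite{Mh96}; see \cite{FW,LMX} for recent versions with prescribed or random inner weights. Each derivative of $G_\e$ costs a factor $1/\e$, so this rate leads to a width of about $\e^{-2d}$. Even the rate for ridge functions with arbitrary profiles \cite{Mai} leads only to $\e^{-(2d-1)}$. Recent methods for Green's functions take the singularity out of the learning problem, by subtracting a parametrix \cite{CDRZ} or by using fundamental solutions as neurons \cite{KG}. Deep networks resolve point and edge singularities at exponential rates \cite{MOPS}. These results concern other architectures, and we know of no earlier work that identifies the width needed by \eqref{eq:large}.

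This paper proves the following, for smooth $A$ and $\partial\Omega$ and every $\eta>0$.
\begin{itemize}
\item A network \eqref{eq:large} of width $O(\e^{-(d-1)}(\e\delta)^{-\eta})$ achieves $\cR(\phi)\le\delta$. No Barron hypothesis is needed. Its parameters obey a bound of the type \eqref{eq:old}, uniformly in $\e$, for the value $\alpha=2-d$ that was suggested heuristically in \cite{HLXXY} (Theorem~\ref{thm:free}).
\item The Dirichlet condition can be met to the same accuracy. The exponent $d-1$ then becomes $d-\frac12$ on strongly convex domains and $2d-2$ in general (Theorem~\ref{thm:dir}).
\item All three exponents are optimal for networks with polynomially bounded parameters, at every tolerance $\delta=\e^K$ with fixed $K\ge2$ (Theorem~\ref{thm:lower}). In particular, the boundary condition always increases the necessary width.
\end{itemize}
For $d=3$, the width $\e^{-8}$ in \cite{HLXXY} is thus replaced by $\e^{-2}$ for the equation alone, by $\e^{-5/2}$ for the Dirichlet problem in a ball, and by $\e^{-4}$ in a spherical shell.

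Several ingredients of the proofs are known. We use the ridgelet representation \cite{Mur,Can} and discretize it by matching moments on cells, as in \cite{Mh20}. Near the boundary we use parabolic boxes, familiar from the second dyadic decomposition \cite{SSS}. The lower bounds use the classical device of damping a set by an outer function; see \cite{HJ}. The exponent $d-1$ is also the one known for ridge approximation of radial functions \cite{KLM}. The main new steps concern the boundary. In the upper bound, a shear of the variables lets the domain do part of the localization that would otherwise cost neurons. In the lower bound, averaging along the boundary separates the neurons according to the boundary points and directions that they can serve.

Section~\ref{sec:pre} collects the tools and the estimates for $G_\e$. Section~\ref{sec:msnn} proves the upper and lower bounds, and Section~\ref{sec:con} discusses what remains open.

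\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
\begin{enumerate}
\item Throughout, $d\ge2$ and $\e,\delta\in(0,1]$. We write $x=(x',x_d)$, $\jp x=1+|x|$ and $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$.
\item Positive constants $c,C$ may depend on $d,\Omega,A,\sigma$, on orders of derivatives and on fixed exponents. They do not depend on $\e$, $\delta$ or any other scale parameter. We write $a\asymp b$ if $cb\le a\le Cb$.
\item A family of real functions is \emph{uniformly Schwartz} if every Schwartz seminorm is bounded on it. In any dimension, $\chi_0\ge0$ is a fixed smooth even function, supported in the unit ball and equal to $1$ near $0$.
\item A \emph{network of width $n$} is a function $\sum_{i=1}^nc_i\sigma(W_i\cdot z+B_i)$, with \emph{parameters} $c_i,W_i,B_i$. The MSNNs analyzed in \cite{HLXXY} are of this form, and every such function can be rescaled to the form \eqref{eq:large}.
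\end{enumerate}

\subsection{Quadrature and a one-sided uncertainty principle}

The upper bounds use Tchakaloff's theorem.

\begin{lem}[\cite{BaT}]\label{lem:tch}
For a finite positive measure on a compact subset of $\R^k$, there is a positive measure on that set with at most $\binom{k+D}{k}$ atoms and the same moments of degree at most $D$.
\end{lem}

The lower bounds use the next lemma. It says that a sum of few ridge functions of polynomial size cannot be concentrated near a point, even if it is observed only on a half-space.

\begin{lem}\label{lem:unc}
Fix $k\ge2$, $Q,C_0>0$ and $0<\eta'<1/7$, and put $T=\e^{-\eta'}$. Let $S(u)=\int e^{i\theta\cdot u}d\nu(\theta)$, where the complex measure $\nu$ on $\R^k$ has total variation at most $\e^{-Q}$ and is supported on $N$ lines through $0$, within the ball $|\theta|\le2T$. Suppose that
\[
\|S\|_{L^2(\{u_k\ge0,\ |u|\le\e^{-1}T^{-6}\})}\le C_0,\qquad |S(u^0)|\ge1/C_0
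\]
for some $u^0$ with $u^0_k\ge0$ and $|u^0|\le C_0$. Then $N\ge\e^{1-k}T^{-7k}$ if $\e$ is small enough.
\end{lem}

\begin{proof}
Put $\Lambda=\e^{-1}T^{-7}$ and $F(u)=S(u^0+u)\varphi(u/\Lambda)$, where $\varphi$ is a Schwartz function with $\varphi(0)=1$ and $\hat\varphi$ supported in the unit ball. Then $\hat F$ is supported in a union $E$ of $N$ tubes, with $|E|\le CNT\Lambda^{1-k}$. The rapid decay of $\varphi$ gives
\[
\|F\|_{L^2(u_k>0)}\le C,\qquad \|F\|_{L^2(\R^k)}\le C\e^{-Q-k}.
\]
Let $\Theta=1_E+i\mathsf H1_E$, where $\mathsf H$ is the Hilbert transform in $\theta_k$. Then $\|\Theta\|_2^2=2|E|$. As a function of $\theta_k$, $\Theta$ lies in the Hardy space $H^2$ of the upper half-plane and has nonnegative real part there. For $R>0$, the function $1-e^{-R\Theta}$ is bounded by $R|\Theta|$ and so lies in $H^2$ too. By the Paley--Wiener theorem it equals $\hat g$, where $g$ is supported in $\{u_k\le0\}$ and $\|g\|_2\le CR|E|^{1/2}$. Hence
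\[
|F(0)|=\Big|\int F(u)g(-u)\,du+(2\pi)^{-k}\!\int_E\hat Fe^{-R\Theta}d\theta\Big|
\le C|E|^{1/2}\big(R+e^{-R}\e^{-Q-k}\big).
\]
Taking $R=(Q+k)\log(1/\e)$ gives $N\ge c\Lambda^{k-1}/(T\log^2(1/\e))$, which implies the claim.
\end{proof}

\subsection{The Poisson problem with Dirichlet boundary condition}

The following assumption is in force from now on.

\begin{assump}
The real matrix field $A$ is smooth on $\R^d$, is bounded together with all its derivatives, and satisfies $A(x)\xi\cdot\xi\ge c|\xi|^2$. The bounded domain $\Omega$ has a $C^\infty$ boundary.
\end{assump}

We split $G_\e$ into a particular solution and a boundary corrector. Let $J=\lceil\log_2(1/\e)\rceil$.

\begin{lem}\label{lem:K}
There are uniformly Schwartz functions $F_j=F_{j,\e}$ on $\R^{2d}$ such that
\begin{equation}\label{eq:K}
K_\e(x,y)=\sum_{j=0}^J2^{j(d-2)}F_j(2^j(x-y),x)
\end{equation}
satisfies $\cL K_\e=\cN_\e$ on $\Omega\times\Omega$. If $|\beta|\ge2$ and $x,\,x+\e v\in\overline\Omega$, then
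\begin{equation}\label{eq:Klim}
\e^{d-2}\partial_v^\beta\big[K_\e(x,x+\e v)\big]
=-\frac1{(2\pi)^d}\int\frac{(i\xi)^\beta e^{iv\cdot\xi-|\xi|^2/4}}{A(x)\xi\cdot\xi}\,d\xi+O(\e),
\end{equation}
and the left side is $O(\jp v^{-|\beta|})$.
\end{lem}

\begin{proof}
The elliptic parametrix construction \cite[Theorem 18.1.9]{Hor} gives a symbol $q$ with
\[
|\partial_x^\alpha\partial_\xi^\beta q|\le C\jp\xi^{-2-|\beta|},\qquad
|q+(A\xi\cdot\xi)^{-1}|\le C|\xi|^{-3},\qquad
\cL(e^{ix\cdot\xi}q)=e^{ix\cdot\xi}(1+q_0).
\]
Here all derivatives of $q_0(x,\xi)$ decrease rapidly in $\xi$, uniformly in $x$. Let $U\supset\overline\Omega$ be an open ball, let $\theta\in C_c^\infty(\R^d)$ equal $1$ on $U$, and put
\[
P(x,y)=\theta(x)\operatorname{Re}\,(2\pi)^{-d}\int e^{i(x-y)\cdot\xi}q(x,\xi)e^{-\e^2|\xi|^2/4}d\xi .
\]
Insert a smooth dyadic partition of unity in $\xi$ with $J+1$ terms. The first covers $|\xi|\lesssim1$, the last covers $|\xi|\gtrsim2^J$, and the others cover $|\xi|\asymp2^j$. Substitute $\xi\to2^j\xi$ in the $j$th term. The symbol estimates, together with the Gaussian factor when $j=J$, show that $P$ has the form \eqref{eq:K}.

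On $\overline U\times\R^d$, all derivatives of $\cL P-\cN_\e$ are bounded uniformly in $\e$. For each $y$, solve $\cL P_0=\cN_\e-\cL P$ in $U$ with zero boundary values. By elliptic regularity, all derivatives of $P_0$ in $(x,y)$ are bounded as well. Extend $P_0$ from $\overline U\times\overline U$ to a uniformly Schwartz function and add it to the term $j=0$. This defines $K_\e$.

For \eqref{eq:Klim}, substitute $\xi\to-\xi/\e$ in $P$ and use $|\e^{-2}q(x,-\xi/\e)+(A\xi\cdot\xi)^{-1}|\le C\e|\xi|^{-3}$. The contribution of $P_0$ is $O(\e^2)$. The decay in $v$ follows by summing \eqref{eq:K}.
\end{proof}

For $y\in\R^d$, let $H(\cdot,y)$ solve $\cL H=0$ in $\Omega$ with $H=-K_\e$ on $\partial\Omega$. Then
\[
G_\e=K_\e+H\qquad\text{on }\Omega\times\Omega.
\]
A \emph{chart} at $p\in\partial\Omega$ is an orthonormal coordinate system with origin $p$ in which $e_d$ is the inner normal. Near $p$ we have $\Omega=\{x_d>\gamma(x')\}$, where $\gamma\in C_c^\infty(\R^{d-1})$ and $\gamma(0)=0$, $\nabla\gamma(0)=0$. The size of the neighborhood and the bounds on $\gamma$ can be taken uniform over all charts. We call $\Omega$ \emph{strongly convex} if $\nabla^2\gamma(0)$ is positive definite for every $p$, and we call $p$ a \emph{concave point} if $\nabla^2\gamma(0)$ is negative definite. If $\R^d\setminus\overline\Omega$ has a bounded component (a cavity), then a point of its closure farthest from a fixed origin is a concave point.

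Each chart defines coordinates $(v,s,m,t)$ on $\R^{2d}$, with $v,m\in\R^{d-1}$, by
\[
x=(m+v,\ \gamma(m+v)+s),\qquad y=(m,\ \gamma(m)+t).
\]
Put $\tau_*=\e+|t|$ and $r_*=\tau_*+|v|+|s|$. The next lemma shows in particular that $H$ varies slowly when $x$ and $y$ slide along the boundary together.

\begin{lem}\label{lem:H}
There is $r_0>0$ such that in every chart, for $x\in\Omega$, $|m|,|t|\le r_0$ and $\alpha\ne0$,
\begin{equation}\label{eq:H}
\e^{d-2}\,|\partial_{v,s}^\alpha\partial_m^\beta\partial_t^lH|\le C(r_*/\e)^{1/2}\,r_*^{-|\alpha|}\,\tau_*^{-l}.
\end{equation}
For $\alpha=0$ the same holds with an additional factor $\log(2/\e)$.
\end{lem}

\begin{proof}
Let $\theta$ be a cutoff with small support, equal to $1$ near $0$. For small $m$, the map
\[
\Phi_m(x)=\big(x'+\theta(x)m,\ x_d+\gamma(x'+\theta(x)m)-\gamma(x')\big)
\]
is a diffeomorphism of $\R^d$ that preserves $\Omega$. Put $\widetilde H(x,m,t)=H(\Phi_m(x),\Phi_m(te_d))$, and define $\widetilde K$ from $K_\e$ in the same way. Then $\cL_m\widetilde H=0$, where $\cL_m=\nabla\cdot(A_m\nabla)$ is uniformly elliptic and $A_m(x)$ is smooth in $(x,m)$.

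We have $|\partial_m^\beta(\Phi_m(x)-\Phi_m(y))|\le C|x-y|\le C|\Phi_m(x)-\Phi_m(y)|$. Thus \eqref{eq:K} gives
\[
|\partial_{x,t}^\alpha\partial_m^\beta\widetilde K|
\le C\sum_{j=0}^J2^{j(d-2+|\alpha|)}\jp{2^j(x-te_d)}^{-|\alpha|-1}
\le C\e^{2-d}(\e+|x-te_d|)^{-|\alpha|},
\]
with an additional factor $\log(2/\e)$ if $\alpha=0$. Put $r(x)=\tau_*+|x|$. On $\partial\Omega$ we have $|x-te_d|\ge|t|$, and hence $\e+|x-te_d|\asymp r(x)$.

Fix $t$ and $l$, and let $V_\beta=\e^{d-3/2}\tau_*^l\partial_t^l\partial_m^\beta\widetilde H$. Its boundary values are $O(\e^{1/2}\log(2/\e))$, and their tangential derivatives of order $j\ge1$ are $O(r^{1/2-j})$. In particular $|V_\beta-V_\beta(0)|\le C|x|^{1/2}$ on $\partial\Omega$. We prove by induction on $|\beta|$ that in $\Omega$
\begin{equation}\label{eq:V}
|V_\beta-V_\beta(0)|\le C|x|^{1/2},\qquad|\nabla^jV_\beta|\le Cr^{1/2-j}\quad(j\ge1).
\end{equation}
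Differentiating the equation in $m$ gives
\[
\cL_mV_\beta=-\sum_{\beta'<\beta}\binom\beta{\beta'}\nabla\cdot\big(\partial_m^{\beta-\beta'}A_m\,\nabla V_{\beta'}\big).
\]
By the induction hypothesis, $|\nabla^j\cL_mV_\beta|\le Cr^{-3/2-j}$ for $j\ge0$. Let $\cL_m\psi=-1$ in $\Omega$ and $\psi=0$ on $\partial\Omega$. Hopf's lemma gives $\psi\asymp\dist(x,\partial\Omega)$ and
\[
\cL_m\sqrt\psi=-\tfrac12\psi^{-1/2}-\tfrac14\psi^{-3/2}A_m\nabla\psi\cdot\nabla\psi\le-c\dist(x,\partial\Omega)^{-3/2}.
\]
For a large constant $C_1$, the barrier $b=|x|^{1/2}+C_1\sqrt\psi$ therefore satisfies $\cL_mb\le-|x|^{-3/2}$ and $b\asymp|x|^{1/2}$. The maximum principle gives the first bound in \eqref{eq:V}. The second follows from the local Schauder estimates \cite[Chapter 6]{GT} for $V_\beta-V_\beta(0)$ on $\Omega\cap B(x,cr(x))$, rescaled to unit size.

Finally, the point $\tilde x=\Phi_m^{-1}(x)$ satisfies $|\tilde x|\asymp|v|+|s|$. When this quantity is small, $\tilde x=(v,\gamma(v)+s)$ does not depend on $m$. Otherwise $r_*\asymp1$, and $\tilde x$ is a smooth function of $(v,s,m)$. In both cases the lemma follows from \eqref{eq:V} and the bound on $V_\beta(0)$.
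\end{proof}

\section{Multiscale Neural Networks (MSNNs)}\label{sec:msnn}

\subsection{Activation functions and approximation at one scale}

\begin{assump}
The activation $\sigma$ is smooth and not affine, and $|\sigma^{(j)}(t)|\le C_j\jp t^{1-j}$ for all $j\ge0$.
\end{assump}

This holds for $\tanh$, $\arctan$, the logistic function, softplus and GELU, and we assume it from now on. Put
\[
\rho(t)=\sigma(t+3)-3\sigma(t+2)+3\sigma(t+1)-\sigma(t).
\]
Then $|\rho^{(j)}(t)|\le C\jp t^{-2-j}$. Moreover $\rho\not\equiv0$. Otherwise $\sigma''$ would agree on each set $t+\mathbb Z$ with a polynomial that tends to $0$, and $\sigma$ would be affine. The decay of $\rho^{(j)}$ implies $\xi^j\hat\rho(\xi)\in C^j(\R)$ for every $j$, so $\hat\rho$ is smooth away from $0$.

The basic estimate concerns a Schwartz function on a long box. One side of the box costs only a logarithm.

\begin{lem}\label{lem:box}
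Let $F$ belong to a uniformly Schwartz family on $\R^k$, and fix $D\in\mathbb N$. For all $T\ge2$ and $\Lambda_1,\dots,\Lambda_k\ge1$ there is a network $\phi$ of width at most
\[
CT^{2k+2}\log(2\Lambda_1)\,\Lambda_2\cdots\Lambda_k
\]
with $\|F-\phi\|_{C^2}\le CT^{-D}$ on the box $\prod_j[-\Lambda_j,\Lambda_j]$. Its parameters satisfy $|W_i|+|B_i|\le CT$ and $\sum_i|c_i|(1+|W_i|+|B_i|)^3\le C$.
\end{lem}

\begin{proof}
Choose a real $\psi\in C_c^\infty(0,\infty)$ with integral $1$, supported where $\hat\rho\ne0$, and put
\[
g(W,B)=\operatorname{Re}\,(2\pi)^{-k}\int\frac{\psi(\xi)\xi^k}{\hat\rho(\xi)}\hat F(\xi W)e^{-i\xi B}d\xi .
\]
Integration by parts shows that $g$ decreases rapidly in $(W,B)$, uniformly in $F$. Since $\int\rho(W\cdot u+B)e^{-i\xi B}dB=\hat\rho(\xi)e^{i\xi W\cdot u}$, Fourier inversion gives
\[
F(u)=\iint\rho(W\cdot u+B)\,g(W,B)\,dW\,dB.
\]
Restricting the integral to $|(W,B)|\le T$ changes it by $O(T^{-D})$ in $C^2(\R^k)$.

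Divide the remaining parameters into the slab $|W_1|\le1/\Lambda_1$ and $O(\log(T\Lambda_1))$ slabs on which $W_1=\pm2^it$ with $1<t\le2$. On the first slab use the coordinates $(\Lambda_1W_1,\dots,\Lambda_kW_k,B)$. On the others use $(t,V_2,\dots,V_k,B')$, where $W_j=tV_j/\Lambda_j$ and $B=tB'$. In the latter coordinates,
\[
W\cdot u+B=tZ,\qquad Z=\pm2^iu_1+\sum_{j\ge2}V_j\frac{u_j}{\Lambda_j}+B'.
\]
By the decay of the derivatives of $\rho$, each function $\rho^{(j)}(tZ)$ has bounded derivatives in $(t,Z)\in[1,2]\times\R$. Hence, on every slab, the functions $\partial_u^\beta\rho(W\cdot u+B)$ with $|\beta|\le2$ have derivatives of size $O(T^2)$ in the chosen coordinates, uniformly for $u$ in the box.

In these coordinates, cut each slab into $O(T^{2k+1}\Lambda_2\cdots\Lambda_k)$ cells by a grid of mesh at most $1/T$. On each cell apply Lemma~\ref{lem:tch}, with degree $D+2$, to the positive and negative parts of $g\,dW\,dB$. By Taylor's theorem, the total error in $C^2$ is at most $CT^{-D}\|g\|_1$. The quadrature preserves mass, and $(W,B)$ varies by $O(1)$ on a cell. The parameter bounds therefore follow from the decay of $g$. Each atom costs four neurons.
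\end{proof}

\subsection{Approximation property of MSNN}

In this subsection we put $T=T_0(\e\delta)^{-\eta'}$, with $\eta'>0$ small and $T_0$ a large constant. The symbol $T^{O(1)}$ stands for a constant times a power of $T$ whose exponent depends only on $d$; it absorbs logarithms. An error is \emph{negligible} if it can be made $O(T^{-D})$ for any prescribed $D$. Since $1/\e\le T^{1/\eta'}$, this property survives multiplication by fixed powers of $T$ and $1/\e$. At the end of each proof we choose $\eta'$ so that $T^{O(1)}\le C(\e\delta)^{-\eta}$, and then $D$ and $T_0$ so that the total error is at most $\delta$.

\begin{thm}\label{thm:free}
Let $\eta>0$. For all $\e,\delta\in(0,1]$ there is a network \eqref{eq:large} with $\alpha=2-d$ such that
\[
n\le C\e^{-(d-1)}(\e\delta)^{-\eta},\qquad
\cR(\phi)\le\delta,\qquad
\max_i|a_i|(\|w_i\|_1+|b_i|)^3\le C.
\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:box} to each $F_j$ in \eqref{eq:K}, on a box with $d$ sides of length $C2^j$ and $d$ sides of length $C$. The sum is a network of width $n_0\le T^{O(1)}\e^{1-d}$ whose distance from $K_\e$ in $C^2(\Omega\times\Omega)$ is negligible. Hence so is its residual.

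In the variable $z$, the numbers $M_i=|c_i|(\|W_i\|_1+|B_i|)^3$ satisfy
\[
\sum_iM_i\le C\sum_{j=0}^J2^{j(d-2)}2^{3j}\le M:=C\e^{-d-1}.
\]
Split the $i$th neuron into $\lfloor n_0M_i/M\rfloor+1$ equal parts, and add zero neurons to reach $n=2n_0$. Now $M_i\le2M/n$ for all $i$. With $a_i=n\e^{d-2}c_i$, $w_i=\e W_i$ and $b_i=\e B_i$, we get $|a_i|(\|w_i\|_1+|b_i|)^3=n\e^{d+1}M_i\le C$.
\end{proof}

Theorem~\ref{thm:free} holds on every bounded open set, since we may apply it to a larger ball.

\begin{rmk}\label{rmk:old}
The Lipschitz condition \cite[Assumption 1]{HLXXY} concerns the functions $\sigma''(w\cdot z+b)\,w_x^\top A(x)w_x$ and $\sigma'(w\cdot z+b)(\nabla\cdot A(x))^\top w_x$, where $w=(w_x,w_y)$. It bounds their increments between $z_1$ and $z_2$ by $C(\|w\|_1+|b|)^2|w\cdot(z_1-z_2)|$. Taking $z_i=(x_i,x_i)$ and $w_y=-w_x$ shows that the coefficients of $\cL$ are constant. Inserting the same bound into the Barron representation of $\cN_\e$ shows that the Lipschitz constant of $\cN_\e$ is at most $C\e^{\alpha-3}\|\cN_\e\|_{\e,\alpha}$. That constant is at least $c\e^{-d-1}$. So the residual bound in \eqref{eq:old} is at least $c\e^{-d-1}n^{-1/2}$, whatever the choice of $\alpha$.
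\end{rmk}

We now include the boundary condition.

\begin{thm}\label{thm:dir}
Let $\kappa=d-\frac12$ if $\Omega$ is strongly convex, and $\kappa=2d-2$ otherwise. Let $\eta>0$. For all $\e,\delta\in(0,1]$ there is a network $\phi$ of width $n$, with parameters bounded by $C(\e\delta)^{-d}$, such that
\[
n\le C\e^{-\kappa}(\e\delta)^{-\eta},\qquad
\|\phi-G_\e\|_{C^2(\Omega\times\Omega)}+\cR(\phi)+\cB(\phi)\le\delta .
\]
\end{thm}

\begin{proof}
We have already approximated $K_\e$. It remains to approximate $H$ with negligible error in $C^2(\Omega\times\Omega)$. By a finite partition of unity, it suffices to treat $\theta_1(y)H$ in two cases: $\theta_1\in C_c^\infty(\Omega)$, or $\theta_1$ is supported in the set $|m|,|t|<r_0$ of a chart, with $r_0$ as small as we like. In the first case the boundary data are smooth uniformly in $\e$. Then $\theta_1H$ has a uniformly Schwartz extension, and $T^{O(1)}$ neurons suffice. We turn to the second case.

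\emph{Step 1: dyadic pieces.}
A smooth dyadic partition of unity in $t$ gives $\theta_1H=\sum_\tau H_\tau$, where $\tau=1,\frac12,\dots,2^{-J}$ and $\tau_*\asymp\tau$ on the support of $H_\tau$. We claim that, on $\Omega\times\Omega$, the function $\e^dH_\tau$ is a sum of $O(\log(2/\e))$ terms
\begin{equation}\label{eq:piece}
F_0(v/r,\ s/r,\ m,\ t/\tau),\qquad\tau\le r\le1.
\end{equation}
Here $F_0$ is uniformly Schwartz on $\R^{2d}$ and vanishes for $|m|\ge r_0$. If $r<1$, its Fourier transform in the first $d-1$ variables vanishes on the unit ball.

Let $\theta_2(v,s)$ be a cutoff with small support, equal to $1$ near $0$. By Lemma~\ref{lem:H}, $\e^d(1-\theta_2)H_\tau$ has bounded derivatives in $(x,m,t/\tau)$. After extension in $x$ it is a term \eqref{eq:piece} with $r=1$.

Let $V$ denote any derivative $\partial_m^\beta(\tau\partial_t)^l$ of $\e^d\theta_2H_\tau$. For $s\ge0$ we have
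\begin{equation}\label{eq:two}
|\partial_{v,s}^\alpha V|\le C(\tau+|v|+s)^{-|\alpha|},\qquad
\partial_s^jV=\sum_{|\alpha|\le j}\partial_v^\alpha V_{j,\alpha},
\end{equation}
where the $V_{j,\alpha}$ are uniformly bounded and have uniformly bounded supports. The first relation is Lemma~\ref{lem:H}. For the second, solve $\cL H=0$ for $\partial_s^2H$. Induction gives
\[
\partial_s^jH=\sum_{|\alpha|\le j}\partial_v^\alpha(c_{j,\alpha}H)+\sum_{|\alpha|<j}\partial_v^\alpha(c'_{j,\alpha}\partial_sH),
\]
with coefficients that are smooth in $(v,s,m)$. Now use Leibniz' rule and the fact that all derivatives $\partial_m^\beta(\tau\partial_t)^l$ of $\e^dH$ and of $\e^d\partial_sH$ are bounded where $\tau_*\asymp\tau$.

Let $P_r$ be the Fourier multiplier in $v$ with symbol $\varphi(r\xi)$, where $\varphi\in C_c^\infty$ is real, even and equal to $1$ on the unit ball. Then $I=P_1+\sum_r\Delta_r$, where $r$ runs over the dyadic numbers in $[\tau,1]$, $\Delta_r=P_{r/2}-P_r$ for $r>\tau$, and $\Delta_\tau=I-P_\tau$. We have
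\[
|\partial_{v,s}^\alpha\Delta_rV|\le Cr^{-|\alpha|},\qquad
|\Delta_rV|\le C_N\jp{(v,s)/r}^{-N}\quad\text{for all }N.
\]
The first bound follows from the second relation in \eqref{eq:two} if $r>\tau$, and from the first if $r=\tau$. For the second bound, note that $V(\tilde v,s)$ differs from its Taylor polynomial of degree $N-1$ at $v$ by at most $C(|\tilde v-v|/(|v|+s))^N$. The kernel of $\Delta_r$ annihilates polynomials, and its $N$th absolute moment is $O(r^N)$.

Interpolation between the two bounds gives uniform Schwartz estimates in $(v/r,s/r)$ for $s\ge0$. By \eqref{eq:two}, $P_1V$ satisfies such estimates with $r=1$. We extend all these functions to $s<0$ by Stein's formula
\[
V(s)=\int_1^\infty V((1-2a)s)\,\psi(a)\,da,
\]
where $\psi$ decreases rapidly, has integral $1$ and has vanishing higher moments \cite[Chapter VI, \S3]{St}. This extension commutes with dilations and with $P_r$. It preserves Schwartz estimates, and it keeps $\theta_2H_\tau$ supported in the chart. The claim follows.

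\emph{Step 2: affine coordinates.}
Split each term \eqref{eq:piece} by a smooth partition of unity in $m$ at scale $\sqrt\tau$. In total this gives $T^{O(1)}\e^{-(d-1)/2}$ pieces. Fix one, centered at $m_0$, and put
\[
\ell(x)=x_d-\gamma(m_0)-\nabla\gamma(m_0)\cdot(x'-m_0),\qquad
E(b)=\gamma(m_0+b)-\gamma(m_0)-\nabla\gamma(m_0)\cdot b.
\]
We use the following affine functions of $z$ as coordinates:
\[
a=\frac{x'-y'}r,\qquad w=\frac{y'-m_0}{\sqrt\tau},\qquad X=\frac{\ell(x)}r,\qquad Y=\frac{\ell(y)}\tau .
\]
The function $E_r(b)=E(\sqrt r\,b)/r$ and all its derivatives are $O(\jp b^2)$, uniformly in $r\le1$. We have
\begin{equation}\label{eq:aff}
s/r=X-E_r\big(\sqrt{\tau/r}\,w+\sqrt r\,a\big),\qquad t/\tau=Y-E_\tau(w).
\end{equation}
Thus the piece is a uniformly Schwartz function $F(a,w,X,Y)$. On $\Omega\times\Omega$ we have $|a|,|X|\le C/r$, $|w|\le C\e^{-1/2}$ and $|Y|\le C/\e$. If $r\ge T^{-6}$, we apply Lemma~\ref{lem:box} with $Y$ as the first variable, at a cost of $T^{O(1)}\e^{-(d-1)/2}$ neurons.

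Suppose that $r<T^{-6}$. Regard $\sqrt r\,a$ in \eqref{eq:aff} as a separate variable, and expand $F$ in it about $0$ to a high order $D$. The remainder is $O(r^{D/2})$ in each Schwartz seminorm, so it is negligible. Multiplication by powers of $a$ does not enlarge Fourier supports. The Fourier transform in $a$ of the expansion therefore vanishes on the unit ball. An even conical partition of unity splits it into $d-1$ terms, on each of which one frequency coordinate is bounded away from $0$. We may thus assume that $\hat F=0$ wherever the frequency dual to $a_1$ has modulus less than $c$.

Let $p_0=(m_0,\gamma(m_0))$ and $\Xi(z)=\chi_0(T^2(z-(p_0,p_0)))$. Since $|z-(p_0,p_0)|\le C\sqrt r\,|(a,w,X,Y)|$, we have $|(a,w,X,Y)|\ge cT$ wherever $\Xi\ne1$. So $(1-\Xi)F$ is negligible, and it suffices to approximate $\Xi F$.

\emph{Step 3: shearing.}
Put $h=X+Y$. We divide the coordinates $(a,w,X,h)$ into two groups, $u\in\R^k$ and $Z\in\R^{2d-k}$, and assign a number $\Gamma_j$ to each $Z_j$.
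\begin{itemize}
\item If $\Omega$ is strongly convex, let $u=(a_1,h)$ and $Z=(a_2,\dots,a_{d-1},w,X)$. Let $\Gamma_j=\e^{-1/2}$ for the $d-2$ components of $a$, and $\Gamma_j=1$ for the others.
\item Otherwise let $u=(a,h,w)$, $Z=X$ and $\Gamma_1=1$.
\end{itemize}
In both cases $u_1=a_1$. Let $(\xi,\zeta)$ be the frequencies dual to $(u,Z)$. The substitution $\zeta=\xi_1M$ in the Fourier inversion formula gives
\begin{equation}\label{eq:shear}
F(u,Z)=\int_{\R^{2d-k}}F^\natural\big(u+(M\cdot Z)e_1,\,M\big)\,dM,
\end{equation}
where
\[
F^\natural(u,M)=(2\pi)^{-2d}\int|\xi_1|^{2d-k}\hat F(\xi,\xi_1M)e^{i\xi\cdot u}d\xi .
\]
The function $F^\natural$ is real. It is uniformly Schwartz because $|\xi_1|\ge c$ on the support of $\hat F$.

The geometry enters through the following implication, for $z\in\Omega\times\Omega$ in the support of $\Xi$:
\begin{equation}\label{eq:geom}
|u+(M\cdot Z)e_1|\le T\ \text{ for some }|M|\le T
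\quad\Longrightarrow\quad|Z_j|\le CT^2\Gamma_j\ \text{ for all }j.
\end{equation}
To prove it, note that $s,t\ge0$ at such points. In the strongly convex case, $E(b)\ge c|b|^2$ for small $b$, so $X\ge c|x'-m_0|^2/r$ and $Y\ge c|w|^2$. Then $h\le T$ gives $0\le X\le T$, $|w|\le C\sqrt T$ and $|a|\le C\sqrt{T/r}\le C\sqrt{T/\e}$, as required. In the general case, $X\ge-C(|w|^2+r|a|^2)$ and $Y\ge-C|w|^2$. Also $r|a|\le CT^{-2}$ on the support of $\Xi$. Hence
\[
|X|\le|h|+C|w|^2+CT^{-2}|a|.
\]
The hypothesis of \eqref{eq:geom} gives $|h|,|w|\le T$ and $|a|\le T+T|X|$. Therefore $|X|\le CT^2+C|X|/T$, which proves \eqref{eq:geom} when $T_0$ is large.

Replace \eqref{eq:shear} by its Riemann sum on the lattice of mesh $(T^3\Gamma_j)^{-1}$ in $M_j$, and discard the nodes with $|M|>T$, whose contribution is negligible. We check that the quadrature error is negligible at each $z$ as above. If the hypothesis of \eqref{eq:geom} fails, both the integral and the sum are negligible. If it holds, each derivative $(T^3\Gamma_j)^{-1}\partial_{M_j}$ of the integrand gains a factor $1/T$ in $L^1(dM)$. Poisson summation then bounds the error by $C\sum_{\nu\in\mathbb Z^{2d-k}\setminus\{0\}}(T|\nu|)^{-D}$ for every large $D$. The same argument applies to derivatives in $(u,Z)$, which have the same form.

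\emph{Step 4: counting.}
The Riemann sum has $T^{O(1)}\prod_j\Gamma_j$ terms. For each node $M$, the function $\Xi(z)F^\natural(u+(M\cdot Z)e_1,M)$ is a uniformly Schwartz function of the $k+2d$ affine functions
\[
u_1+M\cdot Z,\quad u_2,\dots,u_k,\quad T^2(z-(p_0,p_0)).
\]
On $\Omega\times\Omega$, the first is $O(T/\e)$ and the last $2d$ are $O(T^2)$. By Lemma~\ref{lem:box}, one piece costs
\[
T^{O(1)}\e^{-(d-2)/2}\,\e^{-1}\qquad\text{or}\qquad T^{O(1)}\e^{-(d-2)}\,\e^{-1}\,\e^{-(d-1)/2}
\]
neurons, in the strongly convex and the general case respectively. Both bounds also cover the pieces with $r\ge T^{-6}$. Multiplying by the number of pieces gives $T^{O(1)}\e^{-\kappa}$. The outer weights are $O(\e^{-d})$, and the inner weights and biases are $O(T^3/\e)$. For $\eta'\le1/3$ this is the stated parameter bound.
\end{proof}

Theorem~\ref{thm:dir} gives an error estimate for the solution with no hypothesis on the network.

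\begin{cor}\label{cor}
Let $\kappa$ be as in Theorem~\ref{thm:dir}, and let $\eta>0$. For every $\delta\in(0,1]$ there is a network $\phi$ of width at most $C\delta^{-\kappa/2-\eta}$ such that, for all $f\in H_0^1(\Omega)$, the solution $u\in H^1_0(\Omega)$ of $\cL u=f$ satisfies
\[
\Big\|u-\int_\Omega\phi(\cdot,y)f(y)\,dy\Big\|_{H^1(\Omega)}\le C\delta\|f\|_{H^1(\Omega)}.
\]
\end{cor}

\begin{proof}
Take $\e=\sqrt\delta$ and extend $f$ by zero. The function $u_\e=\int_\Omega G_\e(\cdot,y)f(y)dy\in H^1_0(\Omega)$ solves $\cL u_\e=f_\e$, where $\hat f_\e=e^{-\e^2|\xi|^2/4}\hat f$. Since $1-e^{-\e^2|\xi|^2/4}\le\e^2|\xi|^2/4$,
\[
\|u-u_\e\|_{H^1(\Omega)}\le C\|f-f_\e\|_{H^{-1}(\R^d)}\le C\e^2\|f\|_{H^1(\Omega)}.
\]
Replacing $G_\e$ by the network of Theorem~\ref{thm:dir} adds at most $C\delta\|f\|_{L^1}$.
\end{proof}

The corresponding conditional estimate in \cite{HLXXY} uses at least $c\delta^{-2d-2}$ neurons. Corollary~\ref{cor} uses $O(\delta^{-(d-1)-\eta})$ on every smooth domain.

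\subsection{Optimality of the width}

\begin{thm}\label{thm:lower}
Fix $Q,\eta>0$, and let $\e$ be sufficiently small. Let $\phi$ be a network of width $n$ whose parameters are bounded by $\e^{-Q}$.
\begin{enumerate}
\item[(i)] If $\cR(\phi)\le1$, then $n\ge\e^{-(d-1)+\eta}$.
\item[(ii)] If $\cR(\phi)+\cB(\phi)\le\e^2$, then $n\ge\e^{-(d-1/2)+\eta}$.
\item[(iii)] If $\cR(\phi)+\cB(\phi)\le\e^2$ and $\partial\Omega$ has a concave point, then $n\ge\e^{-(2d-2)+\eta}$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $T=\e^{-\eta'}$, where $0<\eta'<1/7$ is small in terms of $\eta$ and $d$. We may assume $n\le\e^{-2d}$. Cut off $\sigma$ outside an interval of length $C\e^{-Q}$. The resulting function has an $H^3$ norm that is polynomial in $1/\e$. By Fourier inversion, near $\overline\Omega\times\overline\Omega$ we have
\begin{equation}\label{eq:mu}
\phi(x,y)=\int e^{i(\xi\cdot x+\zeta\cdot(y-x))/\e}\,d\mu(\xi,\zeta),\qquad
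\int\jp{(\xi,\zeta)}^2d|\mu|\le\e^{-Q'}.
\end{equation}
Here $\mu$ is supported on $n$ lines through $0$, and $Q'$ depends only on $Q$ and $d$.

For (i), fix $x_0\in\Omega$. Convolve the function $u\mapsto\e^d(\cL\phi)(x_0,x_0+\e u)$ with $\chi_0$, and discard the frequencies $|\zeta|>T$. The result has the form required in Lemma~\ref{lem:unc}, with $k=d$ and $N\le n$. For $|u|\le\e^{-1}T^{-6}$ it equals $\pi^{-d/2}\chi_0*e^{-|\cdot|^2}+O(\e^d)$. The lemma gives $n\ge\e^{1-d}T^{-7d}$, which proves (i).

For (ii) and (iii), the maximum principle gives $|\phi-G_\e|\le C\e^2$ on $\overline\Omega\times\overline\Omega$. Let $\Sigma\subset\partial\Omega$ be a small closed patch on which the Gauss map is a diffeomorphism. In (ii) we take it around a point of $\partial\Omega$ farthest from a fixed origin. In (iii) we take it to consist of concave points. We work in a chart at some $p\in\Sigma$, to be chosen in Step 4. All constants are uniform over these charts.

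\emph{Step 1: an averaging operator.}
Fix a multiple $D$ of $4$ so large that $D\ge4d$ and $\e^{-Q'-1}T^{-D}\le\e^d$. Fix an even $\chi\in C_c^\infty(\R^{d-1})$ with $\hat\chi\ge0$ and $\int\chi=1$. For a function $\Phi(x,y)$, put
\[
\cD\Phi(x,y)=\e^{d-2}\int_{\R^{d-1}}\Phi\big(x,y+\e(b,0)\big)\,\partial_1^D\chi(b)\,db .
\]
In case (ii) let $k=2$ and $\ell=\sqrt\e/T$, and define for $u\in\R^2$
\[
\cA\Phi(u)=\int_{\R^{d-1}}\!\int_{\R^{d-2}}\cD\Phi\big(x,x+\e(u_1,w,T^{-1})\big)\chi_0(T\sqrt\e\,w)\chi(a)\,dw\,da,
\quad x=\big(\ell a,\gamma(\ell a)+\e u_2\big).
\]
The variable $w$ is absent if $d=2$. In case (iii) let $k=d$, and define for $u\in\R^d$
\[
\cA\Phi(u)=\int_{\R^{d-1}}\cD\Phi\big(x,x+\e(u',0)\big)\chi_0(T\sqrt\e\,w)\,dw,
\qquad x=(\sqrt\e\,w,\e u_d).
\]
In both cases $|\cA\Phi|\le C\e^{(k-3)/2}\sup|\Phi|$.

Let $\mathcal U=\{u_k\ge0,\ |u|\le2\e^{-1}T^{-6}\}$. In case (ii), intersect this set with $\{|u_1|\le2T^2(1+u_2)\}$. For $u\in\mathcal U$, every pair $(x,y)$ at which $\cA\Phi(u)$ evaluates $\Phi$ satisfies
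\begin{equation}\label{eq:region}
x,y\in\overline\Omega,\qquad|y'|^2\le C\tau_*.
\end{equation}
In case (ii) this holds because $|x'|^2+|y'|^2\le C\e T^{-2}(1+u_2)$, which gives $t\ge\frac12\e(u_2+T^{-1})$, while $s=\e u_2$. In case (iii) it holds because $\gamma(x')\le-c|x'|^2$ near $0$. We also have $r_*/\e\ge c\jp{(u,w)}$ in both cases.

We next estimate $\cD H$. By the chain rule, $\partial_{y_1}^DH$ is a linear combination of terms
\[
\partial_{v_1}^i\partial_{m_1}^j\partial_t^lH\ \prod_{\nu=1}^l\partial_1^{n_\nu}\gamma(y'),
\qquad n_\nu\ge1,\quad i+j+\sum_\nu n_\nu=D.
\]
Under \eqref{eq:region}, $\tau_*^{-1}|\partial_1^{n_\nu}\gamma(y')|\le C\tau_*^{-n_\nu/2}\le C\e^{-n_\nu/2}$. By Lemma~\ref{lem:H}, such a term multiplied by $\e^{d-2+D}$ is at most $C(r_*/\e)^{1/2-i}\e^{(D-i)/2}$, with a logarithm if $i=0$. Since $\e\le r_*\le C$, we obtain
\begin{equation}\label{eq:decay}
\e^{d-2+D}|\partial_{y_1}^DH|\le C(r_*/\e)^{1-D/2}.
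\end{equation}
The same bound holds after applying $\e(\partial_{x_d}+\partial_{y_d})=\e(\partial_s+\partial_t)$. Integrating by parts in $b$ and then integrating in $w$, we find that $f=\cA H$ satisfies
\begin{equation}\label{eq:f}
|f(u)|+|\partial_kf(u)|\le C\jp u^{-d}\qquad(u\in\mathcal U).
\end{equation}

\emph{Step 2: the average does not vanish.}
We show that $|f(u^0)|\ge c$ at some point $u^0=a_0e_k$ with $0\le a_0\le C$, and that we may take $u^0=0$ in case (ii).

For $x\in\partial\Omega$ we have $H=-K_\e$. So \eqref{eq:Klim} gives, at the points used below,
\[
\cD H(x,x+\e v)=\Psi_x(v)+O(\e),\qquad
\hat\Psi_x(\xi)=\frac{\xi_1^D\hat\chi(\xi')e^{-|\xi|^2/4}}{A(x)\xi\cdot\xi}\ge0,
\]
and the left side is $O(\jp v^{-D})$. In case (ii), dominated convergence yields
\[
f(0)=\int\Psi_p(0,w,0)\,dw+o(1)=\frac1{(2\pi)^2}\iint\hat\Psi_p(\xi_1,0,\xi_d)\,d\xi_1d\xi_d+o(1)\ge c .
\]

In case (iii), put $g_\e(a)=\cD H(\e ae_d,\e ae_d)$ for $0\le a\le\e^{-1}T^{-6}$. By Step 1, these functions are uniformly Lipschitz and $O(\jp a^{1-D/2})$. Also $g_\e(0)=\Psi_p(0)+O(\e)\ge c$. Let $\Pi(w)=-\frac12\nabla^2\gamma(0)w\cdot w$, a uniformly positive definite form. For bounded $w$ and bounded $a\ge0$, compare the points $x=(\sqrt\e\,w,\e a)$ and $\tilde x=\e(a+\Pi(w))e_d$. The pairs $(x,x+\e(b,0))$ and $(\tilde x,\tilde x+\e(b,0))$ have the same coordinate $v$. Their coordinates $m$ differ by $O(\e^{1/2})$, their coordinates $s,t$ differ by $O(\e^{3/2})$, and $r_*\asymp\e$ for both. By Lemma~\ref{lem:H},
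\[
\cD H(x,x)=g_\e(a+\Pi(w))+O\big(\e^{1/2}\log(2/\e)\big).
\]
Suppose the assertion fails. Then $f(ae_d)\to0$ for all $a\ge0$ along some sequence of charts and of $\e\to0$. Along a subsequence, the forms converge to a positive definite form $\Pi$, and $g_\e\to g$ locally uniformly, with $g(0)>0$. By \eqref{eq:decay} and dominated convergence, $\int g(a+\Pi(w))\,dw=0$. In polar coordinates this reads
\[
\int_0^\infty g(a+b)\,b^{(d-3)/2}\,db=0\qquad(a\ge0).
\]
Applying the same integral transform once more gives $\int_0^\infty g(a+b)b^{d-2}db=0$. Differentiating $d-1$ times gives $g=0$, a contradiction.

\emph{Step 3: removing $K_\e$.}
Choose $\omega_0\in C_c^\infty(1,2)$ with integral $1$ and vanishing moments of orders $1,\dots,D-1$. For a small constant $h>0$, put
\[
\omega(a)=h^{-1}\omega_0(a/h)-h\,\omega_0(ha),\qquad
\widetilde\cA\Phi(u)=\int\cA\Phi(u+ae_k)\,\omega(a)\,da.
\]
By \eqref{eq:f}, $\widetilde\cA H(u^0)=f(u^0)+O(h)$. Fix $h$ so that $|\widetilde\cA H(u^0)|\ge c$. The function $\omega$ annihilates polynomials of degree less than $D$, and $(\partial_{x_d}+\partial_{y_d})^DK_\e=O(\e^{1-d})$ by \eqref{eq:K}. Hence $\widetilde\cA K_\e=O(\e^{D-d})$. Together with $|\phi-G_\e|\le C\e^2$, this gives
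\begin{equation}\label{eq:conc}
|\widetilde\cA\phi(u^0)|\ge c,\qquad
|\widetilde\cA\phi(u)|\le C\jp u^{-d}+C\e^{(k+1)/2}\quad(u\in\mathcal U,\ |u|\le\e^{-1}T^{-6}).
\end{equation}
The upper bound in \eqref{eq:conc} has bounded $L^2$ norm on the ball of radius $1/\e$ in $\R^k$.

\emph{Step 4: few neurons contribute.}
Write $\zeta'=(\zeta_1,\zeta'')$. Let $\bar\zeta=\zeta_1$ in case (ii) and $\bar\zeta=\zeta'$ in case (iii). By \eqref{eq:mu},
\[
\widetilde\cA\phi(u)=\int\mathfrak m(\xi,\zeta)\,e^{i(\bar\zeta,\xi_d)\cdot u}\,d\mu(\xi,\zeta).
\]
Up to a factor of modulus at most $1/\e$, the multiplier $\mathfrak m$ is the product of $\hat\omega(-\xi_d)\,\zeta_1^D\hat\chi(\zeta')$ and
\[
\hat\chi_0\Big(\frac{\zeta''}{T\sqrt\e}\Big)\int e^{i(\ell\xi'\cdot a+\xi_d\gamma(\ell a))/\e}\chi(a)\,da\quad\text{in (ii)},
\qquad\hat\chi_0\Big(\frac{\xi'}{T\e}\Big)\quad\text{in (iii)}.
\]
Call $(\xi,\zeta)$ \emph{active} if $T^{-1}\le|\xi_d|\le T$, $T^{-1}\le|\zeta_1|\le|\zeta'|\le T$, and
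\[
|\xi'|,|\zeta''|\le T^2\sqrt\e\quad\text{in (ii)},\qquad|\xi'|\le T^2\e\quad\text{in (iii)}.
\]
All displayed factors are bounded. At an inactive frequency one of them is $O(T^{-D})$, either by vanishing moments or by rapid decay. For the integral over $a$, we use here that $\xi_d\gamma(\ell a)/\e$ has bounded derivatives on the support of $\chi$ when $|\xi_d|\le T$. The inactive frequencies thus contribute $O(\e^d)$. The integral $S(u)$ over the active frequencies therefore satisfies \eqref{eq:conc} as well.

Choose $p\in\Sigma$ uniformly at random, and then choose the tangent frame uniformly at random. In case (ii), a given line $\R(\xi,\zeta)$ contains an active frequency only if $e_d$ is within angle $T^3\sqrt\e$ of $\pm\xi\ne0$, and $e_1$ is within the same angle of $\pm\zeta'\ne0$. This has probability at most $C(T^3\sqrt\e)^{(d-1)+(d-2)}$. In case (iii), $e_d$ must be within angle $T^3\e$ of $\pm\xi\ne0$. So in some chart the number $N$ of lines that contain active frequencies satisfies
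\begin{equation}\label{eq:N}
N\le Cn(T^3\sqrt\e)^{2d-3}\quad\text{in (ii)},\qquad
N\le Cn(T^3\e)^{d-1}\quad\text{in (iii)}.
\end{equation}

\emph{Step 5: conclusion.}
In case (iii), Lemma~\ref{lem:unc} applies to $S$ and gives $N\ge\e^{1-d}T^{-7d}$. By \eqref{eq:N}, $n\ge c\e^{-(2d-2)}T^{-10d}$.

In case (ii), the set $\mathcal U$ does not fill a half-disk, so we first average over dilations. Choose $\psi\in C_c^\infty(\frac12,1)$ with integral $1$, and put $S^\flat(u)=\int S(au)\psi(a)\,da$. The frequencies of $S^\flat$ lie on the same $N$ lines, and $S^\flat(0)=S(0)$. Since $\mathcal U$ is convex and contains $0$, the function $S^\flat$ satisfies \eqref{eq:conc}. If $u_2\ge0$ and $|u_1|>2T^2(1+u_2)$, then $|\zeta_1u_1+\xi_du_2|\ge T$ for all active frequencies. The rapid decay of $\hat\psi$ gives $S^\flat(u)=O(\e^2)$ at such points. Lemma~\ref{lem:unc} therefore applies to $S^\flat$ with $k=2$ and gives $N\ge\e^{-1}T^{-14}$. By \eqref{eq:N}, $n\ge c\e^{-(d-1/2)}T^{-10d}$.

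Taking $\eta'<\eta/(10d)$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:con}

We have determined the width that shallow networks with polynomially bounded parameters need for the regularized Green's function. At tolerance $\e^K$, with $K\ge2$ fixed, it is $\e^{-\kappa+o(1)}$, where
\[
\kappa=\begin{cases}
d-1&\text{without the boundary condition},\\
d-\frac12&\text{for the Dirichlet problem on a strongly convex domain},\\
2d-2&\text{for the Dirichlet problem on a domain with a concave point}.
\end{cases}
\]
Smooth variable coefficients do not affect these exponents, while the curvature of the boundary does. The exponents grow with $d$, so the dimension-independent rate $n^{-1/2}$ in \eqref{eq:old} does not remove the curse of dimensionality as $\e\to0$.

Some questions are not settled here. For the remaining smooth domains we have shown only that the exponent lies between $d-\frac12$ and $2d-2$. Our lower bounds do not apply to deep networks or to superpolynomial weights, and we do not claim that Corollary~\ref{cor} is optimal. The constants depend on $d$ and on high derivatives of $A$ and $\partial\Omega$. Finally, we have not studied whether training finds networks of these widths.

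\end{document}
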